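# Two moments set the computational limit of dimension reduction in bounded index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of a regression can be retained by a linear reduction computed in polynomial time. The response is categorical or sliced, and its conditional probabilities are a positive Lipschitz function, the link, of a fixed number of bounded linear indices. The predictor distribution is otherwise arbitrary. Information is measured by the Hellinger integral of order two at a fixed finite resolution. Assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, we identify for every link the infimum of the worst-case losses attainable with reductions of bounded dimension. It is the worst-case loss incurred by observing only the mean and covariance of a distribution on a level set of the link. One procedure, which is not given the link, approaches this limit. Links fall into three types: a fixed dimension suffices, the dimension must grow with the accuracy, or no fixed amount of information can be guaranteed in any fixed dimension. The obstruction is computational. A global search succeeds with a sample size linear in the number of predictors, and the regression function can always be estimated in polynomial time.

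**Key Words:** Central Subspace; Computational Complexity; Hellinger Integral; Sufficient Dimension Reduction.

## 1 Introduction

A regression of $Y$ on a $p\times1$ predictor $X$ can be plotted and modelled with ease once a few linear combinations are known to carry what $X$ says about $Y$. Sufficient dimension reduction (SDR) looks for such combinations without a parametric model. The smallest subspace that they span, when it exists, is the central subspace (Cook 1998). Ideally, a method would be fast for large $p$ and would need no condition on the distribution of $X$, which we call the design.

Earlier work approaches this ideal from three sides. Inverse regression methods, beginning with *sliced inverse regression* (Li 1991) and *sliced average variance estimation* (Cook and Weisberg 1991), are fast but restrict the design. Their higher-order descendants have sharp guarantees for normal predictors (Damian, Pillaud-Vivien, Lee and Bruna 2024; Damian, Lee and Bruna 2025), and log-concave predictors have recently been studied (Diakonikolas, Kane and Ma 2026). Forward methods such as *minimum average variance estimation* (Xia, Tong, Li and Zhu 2002) and *sliced regression* (Wang and Xia 2008) ask less of the design, but involve smoothing and nonconvex optimization (see Pautrel and Portier 2026). Monotone single-index models are an exception, having fast algorithms for very general designs (Kalai and Sastry 2009; Kakade, Kalai, Kanade and Shamir 2011). In the joint approach, Wang, Yin and Critchley (2015) characterize the central subspace as a maximizer of the *Hellinger integral of order two*, and show that several methods optimize weighted forms of it. They leave open its global maximization, pointing to starting values and computational complexity as the difficulties.

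In this paper, we find the limit of all polynomial-time methods. We take a categorical response whose conditional probabilities are a positive Lipschitz function of $d$ bounded indices, and assume nothing else about the design. The output dimension and the resolution of the reduced plot are fixed as $p$ grows. The best attainable loss is then governed by a normal experiment built from the level sets of the link. The upper bound is unconditional, and the lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

For a binary response and one index, the answer is simple. If the link is monotone, one direction can be computed that retains almost everything. If it crosses some level twice but none three times, extra directions are needed and are enough. If it crosses some level three times, no fixed number of directions can be guaranteed to retain any fixed amount of information.

The closest earlier results are in complexity theory. Khot and Saket (2011) proved that an intersection of two halfspaces is hard to learn, even weakly, by any function of a bounded number of halfspaces. Ghoshal and Saket (2021) obtained a result of this kind for noisy disjunctive normal forms. These concern particular concept classes, whereas we treat each link and give a matching algorithm. Our reduction adapts the folding and decoding arguments of Khot and Saket (2011), Guruswami, Raghavendra, Saket and Wu (2016) and Briët, Regev and Saket (2017). The principle that two moments separate easy from hard problems comes from work on constraint satisfaction under the unique games conjecture (Raghavendra 2008; Austrin and Mossel 2009). We do not use that conjecture. The algorithm combines polynomial regression, as in Kalai, Klivans, Mansour and Servedio (2008), with semidefinite relaxation and normal rounding (Goemans and Williamson 1995).

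Section 2 formulates the problem and states the limit. Section 3 gives the procedure that approaches it, Section 4 works through examples, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 The Hellinger integral under a computational constraint

### 2.1 Notation and definition

The response takes values in $\{1,\dots,q\}$. A continuous or multivariate response is first sliced. Let $K$ be a compact convex subset of the unit ball of $\mathbb R^d$ with nonempty interior. A *link* is a Lipschitz map $f=(f_1,\dots,f_q)$ from $K$ to the probability vectors with positive entries.

A *design for $f$* is a distribution of $X$ on $\mathbb R^p$, together with a vector $\alpha$ and a $p\times d$ matrix $B$, such that
$$U:=\alpha+B^TX\in K\ \text{ almost surely},\qquad \mathbb P(Y=a\mid X)=f_a(U).$$
Thus $\mathrm{Span}(B)$ is a dimension reduction subspace. The predictor need have neither a density nor moments. The data are independent copies of $(X,Y)$. Constants never depend on $p$ or on the design.

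Put $\pi_a=\mathbb P(Y=a)$ and $\|c\|_\pi^2=\sum_ac_a^2/\pi_a$. The Hellinger integral of order two of a statistic $T$ is
$$H(T)=\mathbb E\left\{\frac{p(Y\mid T)}{p(Y)}\right\}=\sum_{a=1}^q\frac{\mathbb E\{\mathbb P(Y=a\mid T)^2\}}{\pi_a}.$$
It is at least one, with equality exactly when $T$ and $Y$ are independent. It cannot increase when $T$ is replaced by a function of $T$. If $T$ is a function of $X$, the information lost is
$$H(X)-H(T)=\min_g\ \mathbb E\|f(U)-g(T)\|_\pi^2. \tag{2.1}$$
For a subspace $\mathcal S$ with orthogonal projection $P_{\mathcal S}$, write $\mathcal H(\mathcal S)=H(P_{\mathcal S}X)$.

Some limit on resolution is necessary. If $X$ is discrete, almost every linear combination is one-to-one on its values and so loses nothing, although its plot may reveal nothing. We therefore define
$$\mathcal H_M(\mathcal S)=\sup H\big(I\{\ell_1(X)>0\},\dots,I\{\ell_M(X)>0\}\big),$$
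the supremum being over affine functions $\ell_1,\dots,\ell_M$ of $P_{\mathcal S}X$. This is the information left when the reduced predictor space is cut into cells by $M$ hyperplanes.

A *polynomial-time estimator* is a randomized algorithm that returns a subspace $\hat{\mathcal S}$, using a sample size and running time polynomial in $p$ and $b$ whenever the coordinates of $X$ are rational numbers of at most $b$ bits. It may depend on $f$. Let $\Delta_D(f)$ be the infimum of the numbers $\delta$ for which some $M$ and some polynomial-time estimator with $\dim\hat{\mathcal S}\le D$ satisfy
$$\mathbb P\{H(X)-\mathcal H_M(\hat{\mathcal S})\le\delta\}\ge 2/3$$
on every such design for $f$. This is the best loss attainable in dimension $D$. The estimator is not asked to identify $\mathrm{Span}(B)$, and $D$ may exceed $d$.

### 2.2 Properties

We first record three elementary facts.

**Proposition 1** *We have:*

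1. *$\mathcal H_M(\mathcal S)$ increases to $\mathcal H(\mathcal S)$ as $M\to\infty$.*
2. *Adding to $X$ a noise independent of $(X,Y)$ cannot increase $\mathcal H_M(\mathcal S)$.*
3. *Among joint laws of $(Y,T)$ with all $\pi_a\ge\pi_0>0$, $H$ is Lipschitz in total variation, with a constant depending only on $q$ and $\pi_0$.*

The next result shows that neither sample size nor the regression itself is an obstacle.

**Proposition 2** *For every link and $\epsilon>0$ there are $M$ and $C$ such that, for every design:*

1. *If $n\ge Cp$, a subspace maximizing the sample version of $\mathcal H_M$ among those of dimension at most $d$ has loss at most $\epsilon$, with probability at least $1-\epsilon$.*
2. *If $n\ge Cp^C$, truncated least squares on polynomials of bounded degree estimates $x\mapsto f(\alpha+B^Tx)$ with mean squared error at most $\epsilon$.*

### 2.3 Links with a normal experiment

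Call $F_c=\{t\in K:f(t)=c\}$ a level set of the link. Let $\mathcal A$ be the set of triples $(c,\mu,\Sigma)$ such that some probability law on $F_c$ has mean $\mu$ and covariance $\Sigma$. This set is compact, by weak compactness of the laws on $K$ and continuity of $f$.

A *prior* is a probability law $\Pi$ on $\mathcal A$. Draw $(c,\mu,\Sigma)$ from $\Pi$. Given this triple, draw independently a response $Y$ with probabilities $c$ and vectors $G_1,G_2,\dots$ from $N_d(0,\Sigma)$. With $\pi=\mathbb Ec$, put $H(\Pi)=\mathbb E\|c\|_\pi^2$ and
$$L_r(\Pi)=H(\Pi)-H(\mu,G_1,\dots,G_r),\qquad L_\infty(\Pi)=H(\Pi)-H(\mu,\Sigma).$$
Finally, let
$$\delta_r(f)=\sup_\Pi L_r(\Pi),\qquad r=0,1,\dots,\infty .$$
These numbers involve only the link.

We say that $f$ is of

- *type I* if no two distinct level sets carry laws with the same mean and with covariance matrices of the same range;
- *type III* if two distinct level sets carry laws with the same mean and the same covariance;
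- *type II* otherwise.

**Proposition 3** *For every link:*

1. *$\delta_r$ decreases to $\delta_\infty$.*
2. *For finite $r\ge d$, $\delta_r$ is also the supremum over finitely supported priors.*
3. *For type I, $\delta_d=0$. For types II and III, $\delta_r>0$ for every finite $r$. Also, $\delta_\infty>0$ exactly for type III.*
4. *If all level sets are convex, then $\delta_0=0$.*

Our main result says that this experiment describes what can be computed.

**Theorem 4** *Let $f$ be a link. Then $\Delta_{d(r+1)}(f)\le\delta_r(f)$ for every $r\ge0$. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, then $\Delta_D(f)\ge\delta_{dD}(f)$ for every $D\ge1$, and hence*
$$\lim_{D\to\infty}\Delta_D(f)=\delta_\infty(f).$$

For one index the bounds differ by a single dimension: $\delta_D\le\Delta_D\le\delta_{D-1}$. In general, they give the following classification.

**Corollary 5** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

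1. *For type I, $\Delta_{d(d+1)}=0$. If all level sets are convex, $\Delta_d=0$.*
2. *For type II, $\Delta_D>0$ for every $D$, but $\Delta_D\to0$.*
3. *For type III, there is $c_0>0$ with the following property. For no fixed $D$, $M$ and $\epsilon>0$ does a polynomial-time estimator of dimension at most $D$ achieve $\mathcal H_M(\hat{\mathcal S})\ge1+\epsilon$, with probability at least $2/3$, on all designs with $H(X)\ge1+c_0$.*

Together with Proposition 2, the last part shows that reducing the dimension of a regression can be harder than fitting it.

### 2.4 From the normal experiment to the global search

The lower bound holds separately for each finite prior.

**Theorem 6** *Let $\Pi$ be a finitely supported prior for $f$, and fix $D,M\ge1$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time estimator of dimension at most $D$ satisfies*
$$\mathbb P\big\{\mathcal H_M(\hat{\mathcal S})\ge H(\Pi)-L_{dD}(\Pi)+\epsilon\big\}\ge2/3$$
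*on all designs for $f$ with $|H(X)-H(\Pi)|\le\epsilon$.*

The designs used in the proof are discrete. A remark after the proof shows that they can be given positive densities on convex sets, so that the central subspace exists.

When no index model is imposed, the same construction applies to the original criterion $\mathcal H$, with no limit on resolution. Recall that $1\le\mathcal H\le2$ for a binary response.

**Corollary 7** *Fix $D\ge1$ and $0<\epsilon<1/2$. Let $Y$ be uniform on $\{1,2\}$, and let the laws of $X\mid Y$ be explicitly given finite normal mixtures with a common nonsingular component covariance. It is NP-hard to distinguish between*
$$\sup_{\dim\mathcal S=1}\mathcal H(\mathcal S)\ge2-\epsilon\qquad\text{and}\qquad\sup_{\dim\mathcal S\le D}\mathcal H(\mathcal S)\le1+\epsilon .$$

## 3 Estimation procedure

### 3.1 Moment relaxation

The procedure fits the regression first and reduces afterwards. The fitted probabilities tell us, approximately, on which level set each observation lies. It remains to find a linear map that sends the observations to their level sets.

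This is a nonconvex problem, so we let the map be random. Write $\tilde x=(1,x^T)^T$ and $\phi(t)=(t,tt^T)$. For a random $(p+1)\times d$ matrix $W$, put
$$z_W(x)=\mathbb E_W\,\phi(W^T\tilde x).$$
This is linear in the second moment matrix $\Gamma$ of $(1,\mathrm{vec}(W)^T)^T$. Every positive semidefinite $\Gamma$ with leading entry one arises from a normal $W$. Requiring $z_W(x)$ to lie in the convex hull of $\phi(F_c)$ is therefore a convex constraint on $\Gamma$.

The level sets are unknown, but they lie in $\mathbb R^d$ and can be enumerated on a grid. For a tuning integer $h$, let $\mathcal C$ and $\mathcal T$ be the grids of mesh $1/h$ in $[-1,1]^q$ and $[-1,1]^d$. A *table* assigns to each $c\in\mathcal C$ a nonempty set $\mathcal T_c\subseteq\mathcal T$, and hence a polytope $Q_c=\mathrm{conv}\,\phi(\mathcal T_c)$. The number of tables does not depend on $p$.

### 3.2 Algorithm

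Given $d$, $r$ and $h$, take three independent samples of size $n=C_hp^{h+2}$, where $C_h$ is a sufficiently large constant depending only on $d,q,r,h$.

1. On the first sample, regress each $I\{Y=a\}$ on the polynomials in $X$ of degree at most $h$. Truncate the fitted values to $[-1,1]$ and round their vector to the nearest point $\hat c(x)\in\mathcal C$.

2. For each table, use the second sample to minimize over $\Gamma$, to within $1/h$,
$$\frac1n\sum_{i=1}^n\mathrm{dist}\big(z_W(x_i),Q_{\hat c(x_i)}\big)\quad\text{subject to}\quad\frac1n\sum_{i=1}^n\mathbb E_W|W^T\tilde x_i|^2\le1. \tag{3.1}$$
Distance is in the maximum norm, and the columns of $W$ are restricted to the span of the $\tilde x_i$.

3. For each table, draw $r$ independent normal matrices $W_1,\dots,W_r$ with the fitted moments. Delete the first rows of $\mathbb EW,W_1,\dots,W_r$, and take the span of the remaining columns as a candidate subspace. Repeat this $h$ times.

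4. Return the candidate with the largest sample value of $\mathcal H_h$, computed from $C_h$ observations of the third sample.

**Theorem 8** *For every link $f$, integer $r\ge0$ and $\epsilon>0$ there is $h_0$ such that, for all $h\ge h_0$, all $p$ and all designs for $f$, the output has dimension at most $d(r+1)$ and*
$$\mathbb P\{H(X)-\mathcal H_h(\hat{\mathcal S})\le\delta_r(f)+\epsilon\}\ge1-\epsilon .$$
*For fixed $h$, the procedure can be implemented as a polynomial-time estimator.*

The link affects only how large $h$ must be. The lower bound of Theorem 6 applies even to estimators that know the link.

## 4 Examples

### 4.1 Example 1: A binary response with one index

Let $q=2$, $d=1$ and $g=f_1$. Say that $g$ *crosses a level $k$ times* if, for some $c$, the function $g-c$ has strictly alternating signs at $k+1$ increasing points.

If no level is crossed twice, $g$ is monotone. Its level sets are intervals, so it is of type I and $\Delta_1=0$.

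Suppose a level is crossed twice, at $s_1<s_2<s_3$. Every nearby level is attained on both sides of $s_2$, and so carries a law with mean $s_2$ and positive variance. The link is not of type I.

Suppose a level is crossed three times. The intermediate value theorem gives $t_1<t_2<t_3<t_4$ lying alternately in two level sets. The third divided difference at these points has alternating coefficients and annihilates quadratics. Its positive and negative parts, normalized, are laws with the same mean and variance. The link is of type III.

If no level is crossed three times, two level sets cannot alternate at four points. Being compact and disjoint, they form at most three alternating blocks, so some quadratic is positive on one and negative on the other. The link is then not of type III. This proves the classification stated in the Introduction.

### 4.2 Example 2: A symmetric link

Let $K=[-1,1]$ and suppose that the level sets are the pairs $\{t,-t\}$. Then $t^2=\mu^2+\Sigma$. With $\hat\Sigma=r^{-1}\sum_{l\le r}G_l^2$ and $t\ne0$,
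$$\mathbb E\Big(\sqrt{\mu^2+\hat\Sigma}-|t|\Big)^2\le\frac{2\Sigma^2}{rt^2}\le\frac2r ,$$
and the error vanishes when $t=0$. Since $f$ is Lipschitz, $\delta_r\le C/r$.

For the reverse bound, choose $t_0\in(0,1)$ with $f'(t_0)\ne0$, and put $t_1=t_0\{1-1/(2\sqrt r)\}$. Give equal prior weight to the symmetric laws on $\{\pm t_0\}$ and $\{\pm t_1\}$. The two normal samples have bounded Kullback–Leibler divergence, while $|f(t_0)-f(t_1)|$ is of order $r^{-1/2}$. Hence $\delta_r$ is of exact order $1/r$.

Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a loss of $\epsilon$ in polynomial time thus requires, and is achieved with, a number of directions of order $1/\epsilon$. A global search needs only one.

### 4.3 Example 3: Several indices

Let $q=2$, $d\ge2$, and let $g=f_1$ be continuously differentiable with regular value $c$. If the link is not of type III, then the part of $\{g=c\}$ interior to $K$ lies on a quadric.

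To see this, take $c_k\downarrow c$. The convex hulls of $\phi(\{g=c\})$ and $\phi(\{g=c_k\})$ are compact and disjoint. So some quadratic $P_k$, with coefficient vector of norm one, is negative on the first level set and positive on the second. Every point of $\{g=c\}$ interior to $K$ is a limit of points of $\{g=c_k\}$. Any limit of the $P_k$ therefore vanishes at all these points.

In particular, the logistic model with linear predictor $t_1+t_2^3$, on a neighborhood of the origin, is of type III, because no arc of the curve $t_1=-t_2^3$ lies on a conic. Monotonicity in each index does not make reduction tractable.

### 4.4 Example 4: Other responses

The type depends only on the level sets. If $Y=g(U)+\varepsilon$, with $g$ Lipschitz and an independent normal error, is cut into at least two intervals, the level sets are those of $g$. Examples 1–3 then apply to the mean function.

Any one-to-one link has $\Delta_d=0$, however much it oscillates. Recording further response variables can therefore turn an intractable reduction problem into a tractable one.

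## 5 Discussion

The Hellinger integral detects every form of dependence, and Proposition 2 shows that this generality is statistically cheap. For the models considered here, and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, Theorem 4 shows how much of it survives computation: what can be read from the mean and covariance of the index on a level set. A polynomial-time guarantee beyond this limit, at fixed dimension and resolution, must restrict the design.

The results have three limitations. They are worst-case statements, and the hard designs are far from normal. The procedure of Section 3 establishes attainability, but its exponent and constants are too large for routine use. Finally, the index is bounded and $d$, $D$ and $M$ are fixed. We do not know the limit when the index has only a finite variance, nor the exact value of $\Delta_D$ for a general link and finite $D$.

## 6 Appendix: Additional materials

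The first part proves the propositions and derives Theorem 4 and Corollary 5 from Theorems 6 and 8. The second analyzes the algorithm. The last two prove the lower bounds.

### 6.1 Additional justifications

**Proposition 1**

Part 1 follows from martingale convergence along refining grids. For part 2, let $Z$ be the noise and $T$ a cell indicator computed from $X+Z$. Then $H(T)\le H(T,Z)$, and the latter is the average over $Z$ of Hellinger integrals for shifted hyperplanes applied to $X$.

For part 3, let $p_a$ be the joint density of $\{Y=a\}$ and $T$. Then
$$H(T)=\sum_a\pi_a^{-1}\int \frac{p_a^2}{p_1+\dots+p_q}.$$
The partial derivatives of $p_a^2/(p_1+\dots+p_q)$ are at most one in absolute value, and $1/\pi_a$ is Lipschitz on $[\pi_0,1]$. ∎

**Proposition 2**

Intersections of $M$ halfspaces in $\mathbb R^p$ form a class of Vapnik–Chervonenkis (VC) dimension $O_M(p)$. By the VC inequality and Proposition 1(3), $Cp$ observations estimate $\mathcal H_M(\mathcal S)$ to any fixed accuracy, uniformly in $\mathcal S$. Cutting $K$ by a fine grid and using (2.1) gives $H(X)-\mathcal H_M(\mathrm{Span}(B))\le\epsilon/2$ for large $M$. Part 1 follows.

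We also need the following consequence, which we call *validation*. For one given subspace of dimension at most $D$, the VC dimension does not depend on $p$. A bounded number of fresh observations therefore estimates $\mathcal H_M$ to any fixed accuracy and confidence. The estimate is computable in polynomial time, since linear programming decides which dichotomies of these observations come from hyperplanes.

For part 2 we use Theorem 11.3 of Györfi, Kohler, Krzyżak and Walk (2002). For a response in $[0,1]$ with regression function $m$, any design, and a linear space $\mathcal F$ of dimension $k$, the least squares estimate truncated to $[-1,1]$ satisfies
$$\mathbb E\{\hat m(X)-m(X)\}^2\le C\,\frac{k(1+\log n)}n+8\inf_{g\in\mathcal F}\mathbb E\{g(X)-m(X)\}^2. \tag{6.1}$$
Each $f_a$ is a uniform limit of polynomials on $K$, and a polynomial in $U$ is a polynomial in $X$ of no greater degree. Polynomials of degree at most $h$ have $k\le(p+1)^h$. ∎

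**Proposition 3**

*Part 1.* With independent standard normal vectors $Z_l$, we have
$$L_r(\Pi)=\inf_g\ \mathbb E\|c-g(\mu,\Sigma^{1/2}Z_1,\dots,\Sigma^{1/2}Z_r)\|^2_{\mathbb Ec},$$
the infimum being over bounded continuous $g$. Hence $L_r$ is upper semicontinuous on the weakly compact set of priors. The infinite normal sample determines $\Sigma$, so $L_r(\Pi)\downarrow L_\infty(\Pi)$ by martingale convergence.

Put $\delta=\lim_r\delta_r$. The sets $\{\Pi:L_r(\Pi)\ge\delta\}$ are nonempty, compact and nested. A common point has $L_\infty\ge\delta$. Thus $\delta_\infty\ge\delta$, and the reverse inequality is clear.

*Part 2.* Let $\mathcal E$ be the range of $\Sigma$. When $r\ge d$, it equals the span of $G_1,\dots,G_r$ almost surely, so the pair $(\mu,\mathcal E)$ is observed. Write $L_r=\sum_av_a/\pi_a$, where $v_a=\mathbb E\,\mathrm{Var}(c_a\mid\mu,G_1,\dots,G_r)$.

The vector $(v,\pi)\in\mathbb R^{2q}$ is the average of the corresponding vectors for the conditional priors given $(\mu,\mathcal E)$. The mean of a bounded random vector is a finite convex combination of its values. So a mixture of finitely many of these conditional priors has the same $(v,\pi)$.

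With $\mathcal E$ fixed, $N(0,\Sigma)$ is continuous in total variation among covariances of range $\mathcal E$. In each conditional prior, move the mass outside a large compact set of such triples to one point. Partition that compact set into small cells, and move the mass of each cell to one of its points. This changes $\mathbb Ec_a^2$ by arbitrarily little, and likewise the law of $(Y,\mu,G_1,\dots,G_r)$ in total variation. Proposition 1(3) completes the argument.

*Parts 3 and 4.* For type I, $(\mu,\mathcal E)$ determines $c$, so $\delta_d=0$. Otherwise, give equal weight to two triples with different $c$ and the same $(\mu,\mathcal E)$. Their normal laws are mutually absolutely continuous, so $L_r>0$ for finite $r$. Similarly, $(\mu,\Sigma)$ determines $c$ unless the link is of type III, in which case a two-point prior has $L_\infty=H(\Pi)-1>0$. If the level sets are convex, $c=f(\mu)$. ∎

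**Theorem 4 and Corollary 5**

Theorem 8 gives the upper bound. Suppose an estimator in dimension $D$ guarantees a loss $\delta<\delta_{dD}$. By Proposition 3(2), some finite prior has $L_{dD}(\Pi)\ge\delta+2\epsilon$ with $\epsilon>0$, which contradicts Theorem 6. The limit and the first two parts of the corollary follow from Proposition 3. For the third part, apply Theorem 6 to the two-point prior just constructed, for which $H(\Pi)-L_{dD}(\Pi)=1$. Take $c_0=\{H(\Pi)-1\}/2$ and, without loss, $\epsilon\le c_0$. ∎

### 6.2 Analysis of the algorithm

**Theorem 8**

Let $h\to\infty$, allowing $p$ and the design to vary arbitrarily with $h$. It suffices to show that the probability of success tends to one.

*The regression step.* By (6.1), $\mathbb E|\hat c(X)-f(U)|^2\to0$. Choose $\rho_h\to0$ so slowly that $\mathbb P\{|\hat c(X)-f(U)|>\rho_h\}\to0$.

*The relaxation step.* Consider the table in which $\mathcal T_c$ consists of the grid points nearest to those $t\in K$ with $|f(t)-c|\le\rho_h$. If there is no such $t$, take $\mathcal T_c=\mathcal T$.

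The nonrandom matrix with $W^T\tilde x=\alpha+B^Tx$ is feasible in (3.1), after its columns are projected onto the span of the sample. Its $i$th summand is bounded, and is $O(1/h)$ whenever $|\hat c(x_i)-f(U_i)|\le\rho_h$. So the fitted value of (3.1) tends to zero in probability. For some $\rho_h'\to0$, the sample proportion in the set
$$\{x:\mathrm{dist}(z_W(x),Q_{\hat c(x)})>\rho_h'\} \tag{6.2}$$
therefore tends to zero in probability, where $W$ now has the fitted moments.

Given the first sample, the sets $\{\hat c=c\}$ are fixed. On each of them, the complement of (6.2) is defined by quadratic inequalities in $x$, whose number is bounded in terms of $d$ and $h$. As $\Gamma$ varies, the sets (6.2) thus have VC dimension $O_h(p^2)$. For large enough $C_h$, the population probability of (6.2) also tends to zero in probability.

*Passage to a prior.* Fix the first two samples in events of probability tending to one on which both exceptional probabilities above tend to zero. Let $\mu(x)$ and $\Sigma(x)$ be the mean and covariance of $W^T\tilde x$.

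With probability tending to one over $X$, the point $z_W(X)$ is within $o(1)$ of $\int\phi\,d\nu$ for some law $\nu$ on $\{t\in K:|f(t)-f(U)|\le2\rho_h\}$. By compactness, the distance from $(f(U),\mu(X),\Sigma(X))$ to $\mathcal A$ tends to zero in probability. Every subsequence therefore has a further subsequence along which this triple converges in law to a prior $\Pi$.

*The rounding step.* Put
$$V=\big(\mu(X),\,(W_1-\mathbb EW)^T\tilde X,\,\dots,\,(W_r-\mathbb EW)^T\tilde X\big).$$
For fixed $W_1,\dots,W_r$, this is an affine function of the projection of $X$ onto the candidate subspace $\mathcal S$. For fixed $X$, its last $r$ blocks are independent $N(0,\Sigma(X))$ vectors. Along the subsequence, $(f(U),V)$ thus converges in law to $(c,\mu,G_1,\dots,G_r)$.

Choose a function $g$, constant on the cells of a finite rectangular grid, with
$$\mathbb E\|c-g(\mu,G_1,\dots,G_r)\|_{\mathbb Ec}^2\le\delta_r+\epsilon/4 .$$
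The grid hyperplanes can be chosen to have probability zero under the limit law. Once $h$ exceeds their number, (2.1) bounds the loss of $\mathcal S$ by $\mathbb E_X\|f(U)-g(V)\|_\pi^2$. Averaging over the normal matrices and passing to the limit gives
$$\limsup_h\ \mathbb E\{H(X)-\mathcal H_h(\mathcal S)\}\le\delta_r+\epsilon/4 .$$
As the subsequence was arbitrary, this holds along the whole sequence.

The loss is nonnegative. By Markov's inequality, each repetition in step 3 has loss at most $\delta_r+\epsilon/2$ with probability bounded away from zero. With probability tending to one, some repetition does so. The number of candidates does not depend on $p$, so for large enough $C_h$ validation loses only $o(1)$ more.

*Running time.* Step 1 is rational linear algebra. Problem (3.1) is a semidefinite program of polynomial size. In a basis chosen from the $\tilde x_i$, its feasible set of moment matrices has inner and outer radii of polynomial bit length, so the ellipsoid method solves it to the stated accuracy in polynomial time. For $b$-bit designs, generating the normal matrices to polynomially many digits changes $V$ by $o(1)$ in probability, which does not affect the argument. Step 4 is validation. ∎

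### 6.3 Two lemmas for the lower bound

An instance of *smooth label cover* consists of a regular graph with vertex set $\mathcal V$, a label set $[R]=\{1,\dots,R\}$, and maps $\psi_{e,v}:[R]\to[R']$, one for each edge $e$ and endpoint $v$. A labeling $\lambda:\mathcal V\to[R]$ satisfies $e=(v,v')$ if $\psi_{e,v}(\lambda(v))=\psi_{e,v'}(\lambda(v'))$.

We use the following theorem of Guruswami, Raghavendra, Saket and Wu (2016); see also Briët, Regev and Saket (2017).

*For all $\eta,\gamma>0$ there are constants $R,R'$, and a constant $\kappa$ depending only on $\eta$, such that it is NP-hard to distinguish YES instances, in which some labeling satisfies every edge, from NO instances, in which every labeling satisfies less than a fraction $\eta$. This holds for instances with the following properties.*

- *(a) For every $v$ and $i\ne i'$, at most a fraction $\gamma$ of the edges at $v$ have $\psi_{e,v}(i)=\psi_{e,v}(i')$.*
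- *(b) Every set $\psi_{e,v}^{-1}(k)$ has at most $\kappa$ elements.*
- *(c) A set containing a fraction $\beta$ of the vertices spans at least a fraction $\beta^2/2$ of the edges.*

Call an array of Euclidean vectors $(a_{v,i})$ *folded* if, for every edge $e=(v,v')$ and every $k$,
$$\sum_{i\in\psi_{e,v}^{-1}(k)}a_{v,i}=\sum_{i\in\psi_{e,v'}^{-1}(k)}a_{v',i}. \tag{6.3}$$
Applying one linear map to all entries preserves this property. Put $s_v^2=\sum_i|a_{v,i}|^2$, and call $v$ *$\tau$-peaked* if $\max_i|a_{v,i}|>\tau s_v$.

The first lemma is the standard decoding argument, in a form that needs no bound on the $s_v$.

**Lemma 9** *Given $\tau,\beta\in(0,1)$, the constants $\eta$ and $\gamma$ can be chosen so that, in a NO instance, every folded array has fewer than a fraction $\beta$ of $\tau$-peaked vertices.*

*Proof.* Take $\eta=\beta^2\tau^4/1024$, which fixes $\kappa$. Then take $\gamma$ with $\gamma(16\kappa^2/\tau^2)^2\le\beta^2/4$. Suppose that at least a fraction $\beta$ of the vertices are peaked. For each of them, put
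$$A_v=\{i:|a_{v,i}|\ge\tau s_v/4\},\qquad A_v'=\{i:|a_{v,i}|\ge\tau s_v/(4\kappa)\}.$$
These sets are nonempty, with at most $16/\tau^2$ and $16\kappa^2/\tau^2$ elements. By (a), (c) and regularity, at least a fraction $\beta^2/4$ of the edges join two peaked vertices and have $\psi_{e,v}$ one-to-one on $A_v'$ at both ends.

Take such an edge $(v,v')$, named so that $s_v\ge s_{v'}$. Choose $i$ with $|a_{v,i}|>\tau s_v$ and put $k=\psi_{e,v}(i)$. The other terms on the left of (6.3) have indices outside $A_v'$, so by (b) the left side has norm at least $3\tau s_v/4\ge3\tau s_{v'}/4$. On the right, indices outside $A'_{v'}$ contribute at most $\tau s_{v'}/4$, and at most one index is inside. Hence some $i'\in A_{v'}$ has $\psi_{e,v'}(i')=k$.

Label each peaked vertex independently and uniformly from $A_v$. Each of these edges is satisfied with probability at least $\tau^4/256$. Some labeling therefore satisfies at least a fraction $\eta$ of all edges, a contradiction. ∎

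**Lemma 10** *Let $\zeta_i$ be independent copies of a bounded centered vector with nonsingular covariance, and let $g_i$ be independent centered normal vectors with that covariance. Given $M$ and $\beta>0$, there is $\tau>0$ with the following property. Suppose that, for each $m\le M$,*
$$\sum_i|a_{m,i}|^2=1,\qquad\max_i|a_{m,i}|\le\tau ,$$
*and that $e_m$ is a random variable with $|e_m|\le\tau$. Then, for all thresholds $\theta_m$, the laws of*
$$\Big(I\Big\{\sum_ia_{m,i}^T\zeta_i+e_m>\theta_m\Big\}\Big)_{m\le M}\quad\text{and}\quad\Big(I\Big\{\sum_ia_{m,i}^Tg_i>\theta_m\Big\}\Big)_{m\le M}$$
*are within $\beta$ in total variation.*

*Proof.* Otherwise take counterexamples with $\tau\to0$. Pass to a subsequence along which the covariance matrix of the $M$ sums converges, and the thresholds converge in $[-\infty,\infty]$. By the Lyapunov central limit theorem, both vectors of sums converge to the same normal law. Its marginal variances are positive, so it gives no mass to the limiting thresholds. The two indicator vectors therefore have the same limit law, a contradiction. ∎

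### 6.4 The hard designs

**Theorem 6**

*Construction.* Let $(c_j,\mu_j,\Sigma_j)$ be the atoms of $\Pi$. By Carathéodory's theorem, $F_{c_j}$ carries a finitely supported law $\nu_j$ with mean $\mu_j$ and covariance $\Sigma_j$. Let the columns of $O_j$ be an orthonormal basis of the range $\mathcal E_j$ of $\Sigma_j$, using the same basis for equal ranges. A draw from $\nu_j$ has the form $\mu_j+O_j\zeta$, where $\zeta$ is centered, takes finitely many values and has nonsingular covariance. The term $O_j\zeta$ is absent if $\Sigma_j=0$.

Fix a small $\beta>0$, to be specified below. Choose $\tau$ from Lemma 10, valid for every $j$ and for any number of indicators up to $M$. Choose $\eta$ and $\gamma$ from Lemma 9. Consider an instance with $N$ vertices, $N$ large. A hat will denote rounding of each entry to $N$ binary digits.

Let $\mathcal W$ be the subspace of folded arrays in $(\mathbb R^d)^{\mathcal V\times[R]}$. The projection $P_{\mathcal W}$ is rational and computable in polynomial time. Generate $(X,Y)$ as follows.

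1. Draw $j$ according to $\Pi$ and, independently, a uniform vertex $v$.
2. Given these, draw independently $Y$ with probabilities $c_j$ and $R$ copies $\zeta_1,\dots,\zeta_R$ of the vector $\zeta$ belonging to $\nu_j$.
3. Let $\Xi$ be the array with entries $\hat O_j\hat\zeta_i$ in positions $(v,i)$ and zeros elsewhere. Put $X=(\hat\mu_j,P_{\mathcal W}\Xi)$.

Here $p=d+dNR$, and $X$ has polynomial bit length. Call this the simulated law, and write $H^*=H(\Pi)-L_{dD}(\Pi)$.

*YES instances.* Let $\lambda$ satisfy every edge. For $x=(x_0,(x_{v,i}))$, define
$$B_0^Tx=x_0+\sum_{v}x_{v,\lambda(v)} .$$
The array $I\{i=\lambda(v)\}$ is folded, so this map is unaffected by $P_{\mathcal W}$. Thus
$$B_0^TX=\hat\mu_j+\hat O_j\hat\zeta_{\lambda(v)},$$
which is within $O(2^{-N})$ of a point of $F_{c_j}$. Contracting towards an interior point of $K$ by a factor $1-O(2^{-N})$ gives an affine function $U$ of $X$ with $U\in K$ and $|f(U)-c_j|=O(2^{-N})$.

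The simulated law is therefore within $O(2^{-N})$, in total variation, of an exact design for $f$. For that design, $H(X)=H(\Pi)+o(1)$.

*NO instances.* We show that, under the simulated law,
$$\mathcal H_M(\mathcal S)\le H^*+\epsilon/4\qquad\text{whenever }\dim\mathcal S\le D. \tag{6.4}$$
Let the $p\times D$ matrix $u$ span $\mathcal S$. Since $P_{\mathcal W}$ is self-adjoint,
$$u^TX=u_0^T\hat\mu_j+\sum_{i=1}^Rw_{v,i}\hat O_j\hat\zeta_i \tag{6.5}$$
for a folded array of $D\times d$ matrices $w_{v,i}$. Let $T$ be the vector of indicators $I\{\omega_m^Tu^TX>\theta_m\}$, $m\le M$. Define $T^*$ in the same way, after replacing $\hat\zeta_i$ in (6.5) by $O_j^TG_i$, where the $G_i$ are independent $N(0,\Sigma_j)$ vectors.

For each $(j,m)$, the array $a_{v,i}=\hat O_j^Tw_{v,i}^T\omega_m$ is folded. By Lemma 9, the probability that $v$ is $\tau$-peaked for some $m$ is at most $M\beta$. Condition on a pair $(j,v)$ for which this does not happen.

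Indicators with $s_v=0$ are then constant and agree in $T$ and $T^*$. For each of the others, divide the defining inequality by $s_v$. Replacing $\hat\zeta_i$ by $\zeta_i$ changes the normalized sum by at most $\sqrt{Rd}\,2^{-N}\le\tau$, so Lemma 10 applies. Given $j$, the response is independent of everything else. Hence the laws of $(Y,T)$ and $(Y,T^*)$ are within $(M+1)\beta$ in total variation.

It remains to bound $H(T^*)$. For fixed $v$, the $R\times dD$ matrix with rows $\mathrm{vec}(w_{v,i})^T$ has rank $k\le dD$. So $w_{v,i}=\sum_{l\le k}o_{il}w'_l$, where the matrix $(o_{il})$ has orthonormal columns. Then
$$\sum_iw_{v,i}\hat O_jO_j^TG_i=\sum_{l\le k}w'_l\hat O_jO_j^TG'_l,\qquad G_l'=\sum_io_{il}G_i .$$
Given $(j,v)$, the $G'_l$ are independent $N(0,\Sigma_j)$ vectors. Add independent copies to bring their number to $dD$.

These vectors span $\mathcal E_j$ almost surely, and so determine $\hat O_jO_j^T$. Thus $T^*$ is a function of $(\mu_j,G'_1,\dots,G'_{dD})$ and of $v$, which is independent of this vector and $Y$ jointly. It follows that $H(T^*)\le H^*$. By Proposition 1(3), a choice of $\beta$ depending only on $\Pi$, $M$ and $\epsilon$ gives (6.4).

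*The decision procedure.* Suppose that an estimator as in the theorem exists. Run it, with its polynomial time limit, on data from the simulated law. Use validation to estimate $\mathcal H_M(\hat{\mathcal S})$ to within $\epsilon/8$, with probability at least $0.95$. Accept if the estimate exceeds $H^*+\epsilon/2$.

In a YES instance, polynomially many simulated observations are within $o(1)$ in total variation of a sample from the exact design, and the two values of $\mathcal H_M$ differ by $o(1)$. The acceptance probability is at least $2/3-0.05-o(1)$. In a NO instance it is at most $0.05$, by (6.4).

The finitely many real constants and probabilities in the construction are supplied, to $N$ digits, as advice. Rounding the probabilities changes these bounds by $o(1)$. Since randomized polynomial time with polynomial advice equals $\mathrm{P/poly}$, we obtain $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

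*Remark.* In a YES instance, add to $X$ independent uniform noise on a cube of side $2^{-N}$, and contract the index by $1-O(N2^{-N})$. Then mix in, with weight $2^{-N}$, a density that is positive on the interior of $\{x:\alpha+B^Tx\in K\}$. The resulting design has a positive density on a convex set, so its central subspace exists (Cook 1998).

The noise can be simulated, and the added component appears in the sample with negligible probability. By Proposition 1(2) and (3), these changes increase $\mathcal H_M$ by at most $o(1)$, so validation can still use the simulated law. Theorem 6 therefore also holds for such designs, for estimators that read polynomially many digits of each observation.

**Corollary 7**

Use the construction with $d=1$ and $Y=j$ uniform on $\{1,2\}$. Let $\nu_1$ put masses $1/4$ and $3/4$ at $-3$ and $1$, and let $\nu_2$ be its reflection. Both have mean zero and variance three, so $H^*=1$. The proof of (6.4) needs only positive marginal class probabilities, and applies here with $\epsilon/4$ as stated.

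No rounding or advice is needed. The vector $X$ has mean zero and takes $O(N)$ values, which can be listed. Discard linearly dependent coordinates, so that $\mathrm{Cov}(X)$ is nonsingular. Put $X'=X+Z$, where $Z\sim N(0,\sigma^2\mathrm{Cov}(X))$ is independent of $(X,Y)$.

In a YES instance, one linear combination of $X'$ has conditional laws $\nu_j*N(0,3\sigma^2)$. Its Hellinger integral tends to two as $\sigma\to0$. Fix a rational $\sigma$ for which it is at least $2-\epsilon$.

Now take any $\mathcal S$ of dimension $k\le D$, with a basis $u$ such that $\mathrm{Cov}(u^TX)=I_k$. The conditional densities of $u^TX'$ are convolutions with $N(0,\sigma^2I_k)$, so their gradients have $L^1$ norm at most $\sqrt D/\sigma$. Their tails are uniformly small by Chebyshev's inequality.

Take a fine grid on a large cube. Replacing $\mathbb P(Y=a\mid u^TX')$ by its conditional average on each cell then changes the joint law by arbitrarily little in total variation. By Proposition 1(3), $\mathcal H(\mathcal S)\le\mathcal H_M(\mathcal S)+\epsilon/2$ for the predictor $X'$, with $M$ depending only on $D$, $\sigma$ and $\epsilon$. Choose the label cover constants for this $M$. In a NO instance, Proposition 1(2) and (6.4) give $\mathcal H(\mathcal S)\le1+\epsilon$. ∎
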